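\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}

\title[Adaptive Bayesian diffusion coefficient estimation]{Adaptive Bayesian estimation of a random and possibly vanishing diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62G20, Secondary: 62M09}
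\keywords{Adaptation; Diffusion coefficient; Leverage; Posterior contraction rate; Pseudo-likelihood; Stochastic volatility; Supremum norm}

\begin{abstract}
We study Bayesian estimation of the diffusion coefficient of an It\^o process from $n$ equally spaced increments on a fixed time interval. Gugushvili, van der Meulen, Schauer and Spreij obtained the $L_2$ contraction rate $n^{-\lambda/(2\lambda+1)}$ for a deterministic, strictly positive coefficient of known H\"older smoothness $\lambda\le1$. We keep their Gaussian pseudo-likelihood and construct one prior, not depending on $\lambda$, that attains this rate for every $\lambda>0$. The same posterior attains the rate $(\log n/n)^{\lambda/(2\lambda+1)}$ in the supremum norm. Both rates are minimax, with no logarithmic loss. The coefficient may be random, may depend on the driving Brownian motion, and may vanish. The bounds are also local: they hold on every interval around which the path of the coefficient is smooth, whatever the data look like elsewhere. In contrast, choosing the number of bins of the inverse gamma histogram prior by marginal likelihood can fail to give any polynomial rate when the coefficient vanishes.
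\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem description}
The volatility of an asset price is commonly modelled as a random process that is correlated with the price itself. Its smoothness is unknown, and in standard models, such as that of Heston, it can reach zero. We therefore consider the process
\begin{equation}\label{sde}
X_t=X_0+\int_0^t b_u\,\dd u+\int_0^t\sigma_u\,\dd W_u+V_t,\qquad t\in[0,1],
\end{equation}
where $W$ is a Brownian motion, and the drift $b$ and the dispersion coefficient $\sigma$ are adapted processes. The term $V$ collects jumps, recording errors and other disturbances. In the basic case $V=0$. Given $\cX_n=\{X_{t_0},\ldots,X_{t_n}\}$ with $t_i=i/n$, we want a posterior distribution that concentrates around the realised path of the diffusion coefficient $\sigma^2$.

\subsection{Related literature}
Our starting point is \cite{gmss}. There $V=0$, the drift is a Lipschitz function of the state, and $\sigma$ is deterministic, bounded away from zero and H\"older of order $\lambda\le1$. Those authors combine the likelihood for zero drift with independent inverse gamma priors on $N_n\asymp n^{1/(2\lambda+1)}$ bins. Their Theorem~1 gives the contraction rate $n^{-\lambda/(2\lambda+1)}$ in $L_2$, and their Theorem~2 gives the slower rate $n^{-\lambda/(2\lambda+2)}$ in the supremum norm. The prior depends on $\lambda$ and cannot exploit smoothness beyond $\lambda=1$. They also indicate an extension to random $\sigma$ independent of $W$.

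Later work introduced Markov dependence between the bins \citep{igmc} and treated gamma-driven equations \citep{gamma}. The contraction theorem for the Brownian model in the survey \cite{survey} is still the one just described. For heteroscedastic regression, \cite{hu} obtains adaptive posterior rates up to logarithmic factors. A state-dependent diffusivity is studied in \cite{hoffmannray}. On the frequentist side, adaptive wavelet estimators that are optimal up to logarithms are given by \cite{caiwang} for variance functions, and by \cite{hms} for random volatility observed with noise.

Adaptation without logarithmic loss is better understood in other models. \cite{gaozhou} obtain it for $L_2$-type losses. In Gaussian white noise, \cite{hrs} give one prior that is exactly adaptive in the supremum norm and another that is exactly adaptive in $L_2$, and they note that each is suboptimal for the other loss. See \cite{naulet} for the supremum norm in density estimation, and \cite{rockova} for local adaptation in white noise and regression. These results concern correctly specified likelihoods and deterministic targets.

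\subsection{Approach and results}
We use the pseudo-likelihood of \cite{gmss} with a new prior. Theorem~\ref{thm:main} improves their contraction results in four ways.
\begin{enumerate}[(i)]
\item The prior does not depend on $\lambda$, and it gives the exact minimax rates in both $L_2$ and the supremum norm for all $\lambda>0$.
\item The coefficient $\sigma$ may depend on $W$ in any adapted way.
\item No lower bound on $|\sigma|$ is needed.
\item The rates on an interval require assumptions only on a shrinking neighbourhood of that interval.
\end{enumerate}

The pseudo-likelihood measures relative errors, so it responds to the regularity of $\log\sigma^2$, which deteriorates near the zeros of $\sigma$. This can mislead a global smoothing parameter, as Proposition~\ref{prop:ml} shows. Our prior therefore builds the logarithm of the diffusion coefficient from pieces placed on dyadic bins, with smaller pieces overwriting larger ones. Choosing a piece costs order $\log n$ in log prior mass. To avoid losing this factor in $L_2$, we let a piece carry order $\log n$ parameters. To control the supremum norm, we tie the roughness allowed in a piece to its length, and we allow polynomial pieces to be inserted at any depth. The analysis consists of local modifications of a posterior draw.

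Several ingredients have precedents. Blocks of logarithmic size come from block thresholding \citep{cai}, and priors on finite nets from \cite{ggv}. Nets made of rounded Taylor polynomials go back to \cite{kt}, and dyadic cells with holes appear in \cite{cdpx}. Combining code lengths with a Hellinger affinity is the method of \cite{barron}. Bounding posterior mass by mapping bad parameters to better ones is used in \cite{hrs}. The supersolution argument in Lemma~\ref{lem:laplace} is in the spirit of the work on controlled martingales by \cite{az}.

\subsection{Organisation of this paper}
The prior is defined in Section~\ref{sec:model}, and the contraction results are stated in Section~\ref{sec:asymp}. Section~\ref{sec:ml} concerns marginal likelihood selection for the inverse gamma prior. Proofs are in Section~\ref{sec:proofs}, except for those of two approximation lemmas, which are in Appendix~\ref{app}.

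\subsection{Frequently used notation}
For $0\le i<n$ put $\Delta_i=[t_i,t_{i+1}]$ and $Y_i=X_{t_{i+1}}-X_{t_i}$. The length of an interval $I$ is $|I|$, and $\|\cdot\|_{2,I}$ and $\|\cdot\|_{\infty,I}$ are the $L_2$-norm and the supremum norm on $I$. We omit $I$ when $I=[0,1]$. For $\lambda>0$ and $q=\lceil\lambda\rceil-1$, the norm $\|\varphi\|_{C^\lambda(I)}$ is the least $L$ such that $\varphi,\ldots,\varphi^{(q)}$ are bounded by $L$ on $I$ and $|\varphi^{(q)}(t)-\varphi^{(q)}(t')|\le L|t-t'|^{\lambda-q}$ there. We write
\[
\eps_n=n^{-\lambda/(2\lambda+1)},\qquad \tilde\eps_n=(\log n/n)^{\lambda/(2\lambda+1)}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. Throughout, $n$ exceeds a sufficiently large universal constant.

\section{Assumptions and Bayesian setup}\label{sec:model}

\begin{assump}\label{standing}
The sample $\cX_n$ comes from \eqref{sde}, where
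\begin{enumerate}[(a)]
\item $W$ is a Brownian motion on a filtered probability space satisfying the usual conditions;
\item $b$ and $\sigma$ are progressively measurable and $\int_0^1(|b_t|+\sigma_t^2)\,\dd t<\infty$ almost surely;
\item $V$ is an arbitrary real-valued process.
\end{enumerate}
\end{assump}

To a function $f$ on $[0,1)$ we associate the dispersion coefficient $s$ that equals $e^{f(t_i)/2}$ on $[t_i,t_{i+1})$ and is continuous at $1$. Up to an additive constant, its Gaussian log-pseudo-likelihood is $\ell_{[0,1)}(f)$, where
\[
\ell_J(f)=-\frac12\sum_{t_i\in J}\left(f(t_i)+nY_i^2e^{-f(t_i)}\right).
\]

Put $\nu=\lceil\log_2\log n\rceil$ and $\Lambda=2^\nu$, so that $\log n\le\Lambda<2\log n$. A dyadic interval of \emph{level} $j$ is a set $[a2^{-j},(a+1)2^{-j})\subseteq[0,1)$ with $a$ an integer. Let $j_n$ be the largest $j$ with $n2^{-j}\ge\Lambda^3$. A \emph{bin} is a dyadic interval of level at most $j_n$. There are fewer than $n$ bins. For $0\le j\le j_n$ define
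\[
m_j=n2^{-j},\qquad u_j=\sqrt{\Lambda/m_j},\qquad 2\lambda_j+1=\frac{\log_2n}{j+\nu},
\]
\[
d_j=\lceil3(2\lambda_j+1)\rceil,\qquad w_j=d_j^2\Lambda.
\]
A bin $B$ of level $j$ contains between $m_j/2$ and $2m_j$ of the points $t_i$, and we write $w_B=w_j$. The number $u_j$ is the noise level on a cell of length $|B|/\Lambda$, and $\lambda_j$ is the smoothness for which this length is the optimal bandwidth:
\begin{equation}\label{eq:u}
u_j=2^{-(j+\nu)\lambda_j}=n^{-\lambda_j/(2\lambda_j+1)}.
\end{equation}
The $\lambda_j$ are positive and decreasing in $j$. We will use without comment that $n^{-1/2}\le u_j\le1/\Lambda$, that $4\le d_j\le\log n$, and that
\[
2^{-(j+\nu)d_j}\le n^{-3},\qquad d_j\le d_l\le(1+j-l)d_j\quad\text{for } l\le j.
\]
For a dyadic interval $D$, let $x_D$ be the increasing affine map of $D$ onto $[0,1)$.

\begin{defin}\label{def:dict}
The \emph{dictionary} $\cD_B$ of a bin $B$ of level $j$ consists of the functions
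\begin{equation}\label{eq:dict}
F=\sum_D\ind_D\sum_{r=0}^{d_j-1}a_{D,r}x_D^r
\end{equation}
on $B$, where $D$ runs through the dyadic subintervals of $B$ of levels $j,\ldots,j+\nu$. The coefficients are integer multiples of $u_j/(2d_j)$ and satisfy
\[
|a_{B,0}|\le2\Lambda,\qquad |a_{B,r}|\le1\ \ (r\ge1),\qquad |a_{D,r}|\le|D|^{\lambda_j}\ \ (D\ne B).
\]
We identify $F$ with its array of coefficients. It is \emph{plain} if $a_{D,r}=0$ for all $D\neq B$, and \emph{rich} otherwise.
\end{defin}

\begin{defin}\label{def:prior}
A \emph{configuration} $\xi$ assigns to some of the bins $B$ a \emph{label} from $\cD_B$. We let $f_\xi(t)$ be the value at $t$ of the label of the smallest labelled bin containing $t$, and $f_\xi(t)=0$ if there is no such bin. The associated dispersion coefficient is $s_\xi$. A bin is \emph{charged} if it is labelled or contains a bin with a rich label. For a constant $A>0$, the prior on the finite set of configurations is
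\[
\Pi_n(\xi)\propto e^{-\operatorname{cost}(\xi)},\qquad \operatorname{cost}(\xi)=A\sum_{B\text{ charged}}w_B.
\]
\end{defin}

The posterior $\Pi_n(\xi\mid\cX_n)$ is thus proportional to $\exp\{\ell_{[0,1)}(f_\xi)-\operatorname{cost}(\xi)\}$. The weights $w_B$ match the sizes of the dictionaries.

\begin{lemma}\label{lem:count}
There is a universal constant $C_0$ such that $\log\#\cD_B\le C_0w_B$ for every bin $B$.
\end{lemma}

\begin{proof}
Let $B$ have level $j$. Each $a_{B,r}$ takes at most $8\Lambda d_j/u_j+1\le n$ values. For $0\le l<\nu$ there are $\Lambda2^{-l}$ intervals $D$ of level $j+\nu-l$. For these $|D|^{\lambda_j}=u_j2^{l\lambda_j}$ by \eqref{eq:u}, so each $a_{D,r}$ takes at most $5d_j2^{ld_j}$ values. Hence
\[
\log\#\cD_B\le d_j\log n+\Lambda d_j\sum_{l\ge0}2^{-l}\left(\log(5d_j)+ld_j\right)\le C_0d_j^2\Lambda.\qedhere
\]
\end{proof}

\section{Asymptotic theory}\label{sec:asymp}

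\subsection{Generalities}
In our setting the target is random, the increments need not be Gaussian even given $\sigma$, and the drift cannot be removed by Girsanov's theorem where $\sigma$ vanishes. We therefore start from a property of the posterior that holds for every data set: a typical draw cannot be improved much by a local change.

For a bin $J$, let $H_J(\xi)$ be the sum of $w_B$ over the labelled bins $B\subseteq J$. Two configurations \emph{agree outside} $J$ if they coincide on all bins not contained in $J$. Let $\Xi_n$ be the set of those $\xi$ for which
\begin{equation}\label{eq:mode}
\log\frac{\Pi_n(\xi'\mid\cX_n)}{\Pi_n(\xi\mid\cX_n)}\le(C_0+1)H_J(\xi)+2\Lambda
\end{equation}
for every bin $J$ and every $\xi'$ that agrees with $\xi$ outside $J$.

\begin{prop}\label{prop:mode}
For every value of the data, $\Pi_n(\Xi_n\mid\cX_n)\ge1-3/n$.
\end{prop}

\subsection{Posterior contraction rates}
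Given $\lambda>0$ and an interval $I\subseteq[0,1]$, put
\[
I^+=\left\{t\in[0,1]\colon \operatorname{dist}(t,I)\le(\log n)^5n^{-1/(2\lambda+1)}\right\}.
\]
The exponent $p$ below allows smoothness to be imposed on either $\sigma$ or $\sigma^2$.

\begin{thm}\label{thm:main}
There is a universal constant $A_0$ such that the following holds for $A\ge A_0$. Under Assumption~\ref{standing} there are events $E_n$ with $\pp(E_n)\ge1-4/n$, and for all $\lambda>0$ and $L\ge1$ there are constants $M$ and $n_0$, depending only on $\lambda$, $L$ and $A$, with this property. For $n\ge n_0$, on $E_n$, whenever an interval $I$ and $p\in\{1,2\}$ satisfy
\begin{equation}\label{eq:hyp}
\|\sigma^p\|_{C^\lambda(I^+)}\le L,\qquad \|b\|_{\infty,I^+}\le\log n,\qquad V\text{ is constant on }I^+,
\end{equation}
every $\xi\in\Xi_n$ obeys
\begin{equation}\label{eq:concl}
\left\|s_\xi^p-|\sigma|^p\right\|_{2,I}\le M|I^+|^{1/2}\eps_n,\qquad
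\left\|s_\xi^p-|\sigma|^p\right\|_{\infty,I}\le M\tilde\eps_n.
\end{equation}
\end{thm}

Neither the prior, nor $E_n$, nor $\Xi_n$ depends on $\lambda$, $L$, $p$ or $I$. Condition \eqref{eq:hyp} concerns only the realised paths, so $I$ may depend on them. Taking $I=[0,1]$ gives a statement of the usual form.

\begin{cor}\label{cor:global}
Let $A\ge A_0$, $\lambda>0$ and $p\in\{1,2\}$. Let Assumption~\ref{standing} hold with $V=0$, and suppose that $\|b\|_\infty$ and $\|\sigma^p\|_{C^\lambda([0,1])}$ are almost surely finite. Then for any $M_n\to\infty$,
\[
\ee\left[\Pi_n\left(\|s^p-|\sigma|^p\|_2>M_n\eps_n\ \text{ or }\ \|s^p-|\sigma|^p\|_\infty>M_n\tilde\eps_n\,\Big|\,\cX_n\right)\right]\to0.
\]
If $\|\sigma^p\|_{C^\lambda([0,1])}\le L$ for a constant $L\ge1$, then $M_n$ can be replaced by the constant $M$. If in addition $\|b\|_\infty\le\log n$, the expectation is at most $7/n$ for $n\ge n_0$.
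\end{cor}

\subsection{Discussion}

\begin{rem}
In the model of \cite{gmss}, $b_t=b_0(t,X_t)$ has bounded paths, because $b_0$ grows at most linearly and $X$ is continuous. So Corollary~\ref{cor:global} with $p=2$ applies. For our prior it gives the rate of their Theorem~1 with a fixed constant and without knowledge of $\lambda$, and it improves the rate of their Theorem~2 by a power of $n$.
\end{rem}

\begin{rem}
The rates cannot be improved, even when $b=V=0$ and $\sigma$ is deterministic with values in $[1/2,1]$. In that submodel the increments are independent and Gaussian, and the Kullback--Leibler divergence between the laws for $\sigma_1$ and $\sigma_2$ is at most $Cn\|\sigma_1^p-\sigma_2^p\|_2^2$. The standard lower bound constructions in Section~2.6 of \cite{tsyb}, centred at a constant function, then give the orders $\eps_n$ and $\tilde\eps_n$.
\end{rem}

\begin{rem}
If $X$ or $\sigma$ has finitely many jumps, or the smoothness of $\sigma$ changes over time, Theorem~\ref{thm:main} applies separately on closed intervals between the irregular points, each with its own $\lambda$. In the Heston model the paths of $\sigma^2$ are H\"older of every order below $1/2$. We then obtain the rate $n^{-a}$ in both norms for every $a<1/4$, for any correlation and without the Feller condition. We do not claim the endpoint $a=1/4$.
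\end{rem}

\begin{rem}
A configuration of maximal posterior probability belongs to $\Xi_n$, so it yields a point estimator satisfying \eqref{eq:concl}. Unlike the prior of \cite{gmss}, ours is not conjugate, and we do not provide an efficient algorithm for its posterior.
\end{rem}

\section{Bin number selection via marginal likelihood}\label{sec:ml}

One might hope to obtain adaptation more simply, by letting the data choose the number of bins of the inverse gamma prior. That prior uses $N=\lfloor n/m\rfloor$ intervals of $m$ increments each, with the remaining increments added to the last one. The values of $s^2$ on them are independent and $\mathrm{IG}(\alpha,\beta)$ distributed. In their Section~5, \cite{gmss} propose to maximise the marginal likelihood. The next result shows that this rule can break down once their positivity assumption is dropped.

\begin{prop}\label{prop:ml}
Let $b=V=0$ and $\sigma_t=\max(t-1/2,0)$, and fix $\alpha,\beta>0$. Let $\widehat N$ be the number of intervals for a value of $m$ that maximises the marginal likelihood. As $n\to\infty$ through even values, $\pp(\widehat N<\log n)\to1$. On this event every $s$ in the support of the selected posterior satisfies $\|s^2-\sigma^2\|_2\ge c/\log n$.
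\end{prop}

In this example Corollary~\ref{cor:global} applies with $p=\lambda=2$ and gives the $L_2$ rate $n^{-2/5}$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:mode}]
Fix a bin $J$, and let $\zeta$ run through the labellings of the bins contained in $J$. By Lemma~\ref{lem:count} and $w_B\ge\log n$,
\begin{equation}\label{eq:kraft}
\sum_\zeta e^{-(C_0+1)H_J(\zeta)}=\prod_{B\subseteq J}\left(1+\#\cD_B\,e^{-(C_0+1)w_B}\right)\le(1+1/n)^n\le e.
\end{equation}
Condition the posterior on the configuration outside $J$. If $\xi$ violates \eqref{eq:mode} at $J$, its conditional probability is at most $n^{-2}e^{-(C_0+1)H_J(\xi)}$. By \eqref{eq:kraft}, such $\xi$ have total posterior mass at most $e/n^2$. Now sum over $J$.
\end{proof}

We measure errors with
\[
\rho(x)=\log\cosh(x/2),\qquad \rho_J(f,g)=\sum_{t_i\in J}\rho(f(t_i)-g(t_i)).
\]
The function $\rho$ is even, increasing on $[0,\infty)$ and $\frac12$-Lipschitz, and $\rho(x)\ge c\min(x^2,|x|)$. The next lemma replaces the formula for the affinity of two Gaussian laws.

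\begin{lemma}\label{lem:laplace}
There are universal constants $u_*,C>0$ with the following property. Let $Z_t=\int_0^t\tilde b_v\,\dd v+\int_0^t\tilde\sigma_v\,\dd W_v$, with progressively measurable coefficients such that $|\tilde b|\le u$ and $|\tilde\sigma^2-1|\le u$ for a constant $u\le u_*$. Then for every real $x$,
\[
\ee\left[\exp\left\{\tfrac14\left(x-Z_1^2(e^x-1)\right)\right\}\,\Big|\,\mathcal F_0\right]\le\exp\left\{-\tfrac14\rho(x)+Cu^2\right\}.
\]
\end{lemma}

\begin{proof}
Put $\theta=(e^x-1)/4>-1/4$ and $\varsigma=\operatorname{sign}x$, and define
\[
a(t)=(1+u)\int_t^1e^{-\varsigma u(1-v)}\,\dd v,\qquad q(t)=\frac{\theta e^{-\varsigma u(1-t)}}{1+2\theta a(t)}.
\]
For small $u_*$ we have $0\le a\le3/2$, so the denominator is positive and $q$ has sign $\varsigma$. Direct calculation gives
\[
q(1)=\theta,\qquad q'=u|q|+2(1+u)q^2,\qquad \int_0^1q(t)\,\dd t=\frac{\log(1+2\theta a(0))}{2(1+u)}.
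\]
Let $S_t=\exp\{-q(t)Z_t^2+(1-2\varsigma u)\int_0^tq(v)\,\dd v\}$. By It\^o's formula, the drift of $S$ divided by $S$ equals
\[
(2q^2\tilde\sigma^2-q')Z^2+q(1-\tilde\sigma^2)-2u|q|-2q\tilde bZ.
\]
This is nonpositive, since $|2q\tilde bZ|\le u|q|(1+Z^2)$. So $S$ is a positive local supermartingale with $S_0=1$, and
\[
\ee\left[e^{-\theta Z_1^2}\mid\mathcal F_0\right]\le(1+2\theta a(0))^{-(1-2\varsigma u)/(2+2u)}.
\]
Now $a(0)=1+O(u)$ and
\[
1+2\theta a(0)=\frac{1+e^x}{2}\left(1+(a(0)-1)\tanh\frac x2\right).
\]
Since $|\log((1+e^x)/2)|\le|x|$, the logarithm of the expectation in the lemma is at most
\[
\frac x4-\frac12\log\frac{1+e^x}2+Cu|x|=-\frac12\rho(x)+Cu|x|.
\]
Finally, $Cu|x|\le\rho(x)/4+C'u^2$ for small $u_*$, as one sees by treating $|x|\le1$ and $|x|>1$ separately.
\end{proof}

For a bin $J$, let $\cR_J$ be the set of restrictions to $J$ of the elements of $\cD_B$, over all bins $B\supseteq J$. It contains the zero function. The following lemma is proved in Appendix~\ref{app}.

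\begin{lemma}\label{lem:restr}
Let $J$ be a bin of level $k$. With a universal constant $C$:
\begin{enumerate}[(a)]
\item there is a set $\cN_J$ of functions with $\log\#\cN_J\le Cw_J$, such that every element of $\cR_J$ is uniformly within $1/n$ of an element of $\cN_J$;
\item if $B\supseteq J$ has level $j$ and $F\in\cD_B$, there is a polynomial $Q$ of degree less than $4d_k$ with
\[
\|F-Q\|_{\infty,J}\le\frac1n+4d_k\sum_{l>k}2^{-l\lambda_j},
\]
and the second term can be omitted if $F$ is plain;
\item if $k=j_n$, every element of $\cR_J$ has oscillation at most $C$ on $J$.
\end{enumerate}
\end{lemma}

\begin{defin}
A function $g$ \emph{fits} on a bin $J$ of level $k$ if, for all $t_i\in J$ and $t\in\Delta_i$,
\[
\sigma_t\ne0,\qquad|\log\sigma_t^2-g(t_i)|\le u_k,\qquad|b_t|\le u_k\sqrt n\,|\sigma_t|,\qquad V_{t_{i+1}}=V_{t_i}.
\]
\end{defin}

The next lemma defines $E_n$. It is the only place in the proof of Theorem~\ref{thm:main} where the law of the data is used.

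\begin{lemma}\label{lem:noise}
There are a universal constant $C_1$ and an event $E_n$ with $\pp(E_n)\ge1-4/n$, on which the following hold.
\begin{enumerate}[(a)]
\item For every bin $J$, every configuration $\xi$ and every $g\in\cR_J$ that fits on $J$,
\[
\ell_J(f_\xi)-\ell_J(g)\le-\tfrac12\rho_J(f_\xi,g)+C_1(w_J+H_J(\xi)).
\]
\item For all $i$ and $a\in[1/n,1]$, if $|\sigma|\le a$ on $\Delta_i$, then $n(\int_{\Delta_i}\sigma\,\dd W)^2\le36a^2\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a bin $J$ of level $k$, a labelling $\zeta$ of the bins contained in $J$, and $\tilde F,\tilde g\in\cN_J$. Let $f^+$ equal $f_\zeta$ at the points of $J$ covered by a label of $\zeta$, and $\tilde F+1/n$ at the other points. Let $g^-=\tilde g-1/n$ and $x_i=g^-(t_i)-f^+(t_i)$. All these objects are deterministic.

For $t_i\in J$ and $t\in[t_i,t_{i+1})$, set $\tilde\sigma_t=\sigma_te^{-g^-(t_i)/2}$ if the square of this number is within $3u_k$ of $1$, and $\tilde\sigma_t=1$ otherwise. Set $\tilde b_t=n^{-1/2}b_te^{-g^-(t_i)/2}$ if this has modulus at most $3u_k$, and $\tilde b_t=0$ otherwise. Put
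\[
Z_i=\sqrt n\int_{\Delta_i}\tilde\sigma_t\,\dd W_t+n\int_{\Delta_i}\tilde b_t\,\dd t.
\]
After rescaling time, Lemma~\ref{lem:laplace} applies to $Z_i$ given $\mathcal F_{t_i}$, with $u=3u_k$. Since $m_ku_k^2=\Lambda$, successive conditioning and Markov's inequality show that, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:markov}
\frac12\sum_{t_i\in J}\left(x_i-Z_i^2(e^{x_i}-1)\right)\le-\frac12\rho_J(f^+,g^-)+2z+C\Lambda.
\end{equation}
Take $z=2\log\#\cN_J+(C_0+1)H_J(\zeta)+2\Lambda$. By \eqref{eq:kraft}, inequality \eqref{eq:markov} holds for all $(J,\zeta,\tilde F,\tilde g)$ at once, outside an event of probability $e/n$.

Now let $\xi$ and $g$ be as in (a). On the part of $J$ not covered by labelled bins contained in $J$, the function $f_\xi$ coincides with a single element of $\cR_J$. So we can choose $(\zeta,\tilde F,\tilde g)$ with $H_J(\zeta)=H_J(\xi)$ and
\[
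0\le f^+-f_\xi\le2/n,\qquad 0\le g-g^-\le2/n\qquad\text{on }J.
\]
Because $g$ fits, the truncations in $\tilde\sigma$ and $\tilde b$ are inactive. By the local property of stochastic integrals, $Z_i=\sqrt nY_ie^{-g^-(t_i)/2}$ outside finitely many null sets, which we discard. The left side of \eqref{eq:markov} is then $\ell_J(f^+)-\ell_J(g^-)$. Raising a function by at most $2/n$ lowers $\ell_J$ by at most $1$, whatever the data. Hence
\[
\ell_J(f_\xi)-\ell_J(g)\le\ell_J(f^+)-\ell_J(g^-)+2.
\]
Also $\rho_J(f^+,g^-)\ge\rho_J(f_\xi,g)-2$. With Lemma~\ref{lem:restr}(a) this proves (a).

For $a=2^{-l}$ with $0\le l\le n$, the integral $\int_{\Delta_i}\sigma\ind_{\{|\sigma|\le a\}}\,\dd W$ has quadratic variation at most $a^2/n$. Its modulus therefore exceeds $3a\sqrt{\Lambda/n}$ with probability at most $2n^{-9/2}$. A union bound over $i$ and $l$ costs at most $1/n$. Rounding a general $a$ up to a power of two gives (b).
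\end{proof}

Put $C_2=C_0+C_1+2$ and $A_0=10C_2$. \emph{In Lemmas~\ref{lem:moves} and \ref{lem:sup} we assume that $A\ge A_0$, that $E_n$ occurs and that $\xi\in\Xi_n$.} To \emph{clear} a bin $J$ means to erase the labels of all bins contained in $J$, including $J$ itself.

\begin{lemma}\label{lem:moves}
Let $J$ be a bin.
\begin{enumerate}[(a)]
\item If $J$ is labelled and $\xi'$ is obtained by clearing $J$, then $f_{\xi'}$ does not fit on $J$.
\item If some element of $\cD_J$ fits on $J$, then no bin strictly contained in $J$ has a rich label.
\item If a plain $g\in\cD_J$ fits on $J$, then $\rho_J(f_\xi,g)\le3Aw_J$ and $H_J(\xi)\le2w_J$.
\item Let $3\nu\le j\le j_n$, and let $G$ be a bin of level $j-3\nu$. If for each bin $B\subseteq G$ of level $j$ some $g_B\in\cD_B$ fits on $B$, then $\sum_B\rho_B(f_\xi,g_B)\le40Ad_j^2\Lambda^4$.
\item If $J$ has level $j_n$, $v\in[1/n,1]$, and $nY_i^2\le v$ for all $t_i\in J$, then $e^{f_\xi}\le Cv$ on $J$, where $C$ depends only on $A$.
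\end{enumerate}
\end{lemma}

\begin{proof}
Let a bin $G$ be partitioned into bins $B$, and let $\xi'$ agree with $\xi$ outside $G$. Suppose that on each $B$ the function $f_{\xi'}$ belongs to $\cR_B$ and fits. Since $f_{\xi'}=f_\xi$ off $G$, inequality \eqref{eq:mode} and Lemma~\ref{lem:noise}(a) give
\begin{equation}\label{eq:key}
\tfrac12\rho_G(f_\xi,f_{\xi'})+\operatorname{cost}(\xi)-\operatorname{cost}(\xi')\le C_2\Big(\sum_Bw_B+H_G(\xi)\Big).
\end{equation}
In (a)--(c) we use this with $G=J$ and the trivial partition.

(a) Clearing $J$ lowers the cost by at least $AH_J(\xi)$, and $H_J(\xi)\ge w_J$. If $f_{\xi'}$ fitted, \eqref{eq:key} would give $A\le2C_2$.

(b) Suppose that there is such a rich label. Then $J$, all bins containing $J$, and one half of $J$ are charged. Let $S$ be the sum of $w_B$ over the charged bins $B\subsetneq J$. Then $S\ge w_J/4$ and $H_J(\xi)\le S+w_J$. Clear $J$ and label it with the fitting element. No new bin becomes charged, so the cost drops by at least $AS$. Now \eqref{eq:key} gives $AS\le C_2(2w_J+S)\le9C_2S$, a contradiction.

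(c) Clear $J$ and label it with $g$. As $g$ is plain, the cost drops by at least $AH_J(\xi)-Aw_J$. Hence
\[
\tfrac12\rho_J(f_\xi,g)+(A-C_2)H_J(\xi)\le(A+C_2)w_J,
\]
which gives both claims.

(d) Clear $G$ and label each $B$ with $g_B$. The cost drops by at least $AH_G(\xi)-AS$, where $S$ is now the total weight of the bins of level at most $j$ that meet $G$. By \eqref{eq:key}, the sum in question is at most $3AS$. Moreover,
\[
S\le\sum_{l=0}^j(1+2^{l-j}\Lambda^3)w_l\le2\Lambda^4+d_j^2\Lambda^4\sum_{r\ge0}2^{-r}(1+r)^2\le13d_j^2\Lambda^4.
\]

(e) Label $J$ with a plain constant $a\in[\log v,\log v+1]$. This raises the cost by at most $Aw_J$, and
\[
\ell_J(a)-\ell_J(f_\xi)\ge\frac12\sum_{t_i\in J}(f_\xi(t_i)-a-1).
\]
We have $H_J(\xi)\le w_J\le\Lambda^3$, and $J$ contains at least $\Lambda^3/2$ of the points $t_i$. So \eqref{eq:mode} shows that the average of the $f_\xi(t_i)$ is at most $a+C$. The restriction of $f_\xi$ to $J$ lies in $\cR_J$, and Lemma~\ref{lem:restr}(c) finishes the proof.
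\end{proof}

Part (d) will give the $L_2$ bound. For the supremum norm we must also exclude narrow spikes. Let $k(j)$ be the least integer $k$ with $2^{-k\lambda_j}\le(\Lambda2^k/n)^{1/2}$. By \eqref{eq:u}, $j<k(j)\le j+\nu$. If $j+\nu\le j_n$, then $k=k(j)$ satisfies
\begin{equation}\label{eq:k}
2^{-k\lambda_j}\le u_k\le\sqrt2\,(\Lambda/n)^{\lambda_j/(2\lambda_j+1)}=\sqrt2\,u_j\Lambda^{\lambda_j/(2\lambda_j+1)}.
\end{equation}

\begin{lemma}\label{lem:sup}
Let $0<\underline\lambda\le\lambda$, and let $J$ be a bin of level $j$ with $\lambda_j\in[\underline\lambda,\lambda]$. Suppose that some element of $\cD_J$ fits on $J$, and that a plain $g\in\cD_K$ fits on a bin $K\subseteq J$ of level $k=k(j)$. Then $\|f_\xi-g\|_{\infty,K}\le Cu_k$ for $n\ge n_0$, where $C$ and $n_0$ depend only on $\underline\lambda$, $\lambda$ and $A$.
\end{lemma}

\begin{proof}
Put $q=4\lceil3(2\lambda+1)\rceil$, so that $4d_k\le q$. By Lemma~\ref{lem:moves}(c), $\rho_K(f_\xi,g)\le C\Lambda$, and $K$ contains at most $q^2$ labelled bins. Let $T$ be a large integer constant, to be fixed below. Among $q^2+1$ consecutive runs of $T$ levels, one contains none of these bins. So there is $k'\in[k,k+q^2T]$ such that no labelled bin in $K$ has level in $(k',k'+T]$. Since $\lambda_j\ge\underline\lambda$, we have $k'+T\le j_n$ for large $n$.

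Fix a bin $K'\subseteq K$ of level $k'$. Let $F$ be the label of the smallest labelled bin containing $K'$, or $F=0$ if there is none. By Lemma~\ref{lem:moves}(b), if $F$ is rich, its bin has a level $j'\le j$, and then $\lambda_{j'}\ge\lambda_j$. In all cases Lemma~\ref{lem:restr}(b) and \eqref{eq:k} give a polynomial $Q$ of degree less than $q$ with
\[
\|F-g-Q\|_{\infty,K'}\le n^{-1}+C2^{-k\lambda_j}\le Cu_{k'}.
\]
Write $a=\|Q\|_{\infty,K'}$. Markov's inequality for polynomials gives $|Q'|\le2q^2a/|K'|$ on $K'$. Hence $|Q|\ge a/2$ on a subinterval of length $|K'|/(4q^2)$. The labelled bins strictly inside $K'$ together contain at most $2q^22^{-T}m_{k'}$ of the points $t_i$. If $2^T\ge32q^4$ and $n$ is large, there remain at least $m_{k'}/(8q^2)$ points $t_i\in K'$ at which $f_\xi=F$ and $|Q|\ge a/2$. Therefore
\[
\rho\left(\max(a/2-Cu_{k'},0)\right)\le C\Lambda/m_{k'}=Cu_{k'}^2.
\]
It follows that $\|F-g\|_{\infty,K'}\le C_3u_{k'}$, where $C_3$ does not depend on $T$. Fix $T$ so large that also $2^{T/2}\ge1+C_3$.

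Suppose that some bin strictly inside $K'$ is labelled, and take a maximal such bin $B$. Its level $l$ exceeds $k'+T$, and clearing $B$ exposes $F$. Since $g$ fits on $K$ and $u_k+C_3u_{k'}\le u_l$, the function $F$ fits on $B$. This contradicts Lemma~\ref{lem:moves}(a). Thus $f_\xi=F$ on $K'$. As $K'$ was arbitrary, $\|f_\xi-g\|_{\infty,K}\le C_32^{q^2T/2}u_k$.
\end{proof}

The last lemma supplies fitting functions wherever $\sigma$ is not too small, at a level that depends on the local size of $\sigma$. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:approx}
There are constants $C$, $n_0$ and $\underline\lambda>0$, depending only on $\lambda$ and $L$, with the following property. Let $n\ge n_0$, let \eqref{eq:hyp} hold, let $\Delta_i$ meet $I$, and suppose that $y=|\sigma_{t_i}|^p/L\ge\eps_n/\Lambda$. Then there is a level $j$ with
\[
3\nu\le j\le j_n-\nu,\qquad\underline\lambda\le\lambda_j\le\lambda,\qquad yu_j\le C\eps_n,
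\]
such that the bin $G$ of level $j-3\nu$ containing $t_i$ satisfies:
\begin{enumerate}[(a)]
\item $G\subseteq I^+$, and $|\sigma|^p\le2Ly$ on $\Delta_l$ for all $t_l\in G$;
\item on every bin $J\subseteq G$ of level $j$ some element of $\cD_J$ fits;
\item on every bin $K\subseteq G$ of level $k(j)$ some plain element of $\cD_K$ fits.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event $E_n$ of Lemma~\ref{lem:noise}, with $\xi\in\Xi_n$ and \eqref{eq:hyp} in force. Constants now depend only on $\lambda$, $L$ and $A$. Put
\[
D_l=\sup_{t\in\Delta_l}\left|e^{pf_\xi(t_l)/2}-|\sigma_t|^p\right|.
\]
Call an index $i$ for which $\Delta_i$ meets $I$ \emph{small} if $|\sigma_{t_i}|^p<L\eps_n/\Lambda$, and \emph{large} otherwise.

Let $i$ be small, and let $J$ be the bin of level $j_n$ containing $t_i$. The intervals $\Delta_l$ with $t_l\in J$ lie within $3\Lambda^3/n$ of $t_i$, and hence in $I^+$. Since $\lambda/(2\lambda+1)<\min(\lambda,1)$, on these intervals
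\[
|\sigma|^p\le L\eps_n/\Lambda+L(3\Lambda^3/n)^{\min(\lambda,1)}\le2L\eps_n/\Lambda.
\]
By Lemma~\ref{lem:noise}(b),
\[
nY_l^2\le72(2L\eps_n/\Lambda)^{2/p}\Lambda+2(\log n)^2/n\le C\eps_n^{2/p},\qquad t_l\in J.
\]
Lemma~\ref{lem:moves}(e) now gives $D_i\le C\eps_n$.

Let $i$ be large, and take $y$, $j$ and $G$ from Lemma~\ref{lem:approx}. For $t_l\in G$ put $z_l=\sup_{t\in\Delta_l}|f_\xi(t_l)-\log\sigma_t^2|$. Lemma~\ref{lem:sup} and \eqref{eq:k} give
\[
z_l\le Cu_{k(j)}\le Cu_j\Lambda^{\lambda/(2\lambda+1)}.
\]
By \eqref{eq:u} and $\lambda_j\ge\underline\lambda$, this is at most $1$ for large $n$. So the arguments of $\rho$ in Lemma~\ref{lem:moves}(d) lie in $[-2,2]$, where $\rho(x)\ge cx^2$. Since $n|G|u_j^2=\Lambda^4$, that lemma yields
\[
\sum_{t_l\in G}z_l^2\le C\Lambda^4+4n|G|u_j^2\le Cn|G|u_j^2.
\]
By Lemma~\ref{lem:approx}(a), $D_l\le Cyz_l$. As $yu_j\le C\eps_n$, we conclude that
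\begin{equation}\label{eq:G}
\max_{t_l\in G}D_l\le C\tilde\eps_n,\qquad\frac1n\sum_{t_l\in G}D_l^2\le C|G|\eps_n^2.
\end{equation}

The supremum norm bound in \eqref{eq:concl} follows from the two cases. For the $L_2$ bound, consider the bins $G$ attached to the large indices, and keep those that are maximal under inclusion. They are disjoint, lie in $I^+$ and contain $t_i$ for every large $i$. By \eqref{eq:G}, the large indices contribute at most $C|I^+|\eps_n^2$ to the squared norm. There are at most $n|I|+2\le Cn|I^+|$ small indices, so the same bound holds for their contribution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Fix $L\ge1$. By Proposition~\ref{prop:mode} and Theorem~\ref{thm:main}, for $n\ge n_0$ and $M_n\ge M$ the expectation is at most
\[
7/n+\pp\left(\|\sigma^p\|_{C^\lambda([0,1])}>L\right)+\pp\left(\|b\|_\infty>\log n\right).
\]
This gives the last two claims. For the first, let $n\to\infty$ and then $L\to\infty$.
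\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ml}]
Let $n_k$ be the number of increments in the $k$th interval, $S_k$ the sum of their squares, and $\pi$ the $\mathrm{IG}(\alpha,\beta)$ law. Up to a term not depending on $m$, the log marginal likelihood is $\mathcal M(m)=\sum_k\log P_k$, where
\[
P_k=\int\theta^{-n_k/2}e^{-nS_k/(2\theta)}\,\pi(\dd\theta).
\]
Dropping the exponential and using Stirling's formula gives
\begin{equation}\label{eq:stirling}
\log P_k\le\log\frac{\Gamma(\alpha+n_k/2)}{\Gamma(\alpha)\beta^{n_k/2}}=\frac{n_k}2\log n_k+O(n_k),
\end{equation}
with equality if $S_k=0$. Also $\theta^{-1/2}e^{-x/(2\theta)}\le x^{-1/2}$. So the intervals inside $[1/2,1]$ contribute at most $R=\frac12\sum_{i\ge n/2}|\log(nY_i^2)|$ to $\mathcal M(m)$. For $i\ge n/2$, the variable $nY_i^2$ is a $\chi_1^2$ variable times a number between $(t_{i+1}-1/2)^2/3$ and $1$. Hence $\ee R=O(n)$.

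If $N\ge\log n$, then $m\le n/\log n$. The intervals meeting $[0,1/2)$ then have $m$ increments each, and at most $n/2+m$ in total. By \eqref{eq:stirling}, for all such $m$,
\[
\mathcal M(m)\le\frac n4\log n-\frac n4\log\log n+Cn+R.
\]
For $m=n/2$ we have $S_1=0$ and $P_2\ge\pi([1,2])2^{-n/4}e^{-nS_2/2}$. Thus
\[
\mathcal M(n/2)\ge\frac n4\log n-Cn-nS_2/2,
\]
where $\ee S_2\le1$. Comparing the two displays proves the first claim.

On $[3/4,1]$ the function $\sigma^2$ has derivative at least $1/2$. On a subinterval of length $h$, its squared $L_2$ distance from any constant is therefore at least $ch^3$. Summing over at most $\widehat N$ subintervals of total length $1/4$ gives at least $c/\widehat N^2$.
\end{proof}

\appendix
\section{Proofs of the remaining technical results}\label{app}

We use one observation in both proofs. If $J\subseteq D$ are dyadic intervals, then on $J$ we have $x_D=a+(|J|/|D|)x_J$, where $a\ge0$ and $a+|J|/|D|\le1$. So rewriting a polynomial in $x_D$ as a polynomial in $x_J$ does not increase the sum of the moduli of its coefficients.

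\begin{proof}[Proof of Lemma~\ref{lem:restr}]
Let $B\supseteq J$ have level $j$, and let $F\in\cD_B$. Call $B$ \emph{near} if $j+\nu\ge(k+\nu)/4$, and \emph{far} otherwise.

If $B$ is near, then $d_j\le4d_k$. Part (b) holds with $Q$ the sum of the terms in \eqref{eq:dict} for which $D\supseteq J$. By Lemma~\ref{lem:count}, the near bins contribute at most $n\exp(16C_0w_J)$ elements to $\cR_J$. We put all of these in $\cN_J$.

If $B$ is far, then $\nu<(k+\nu)/4$, and so $k-(j+\nu)>(k+\nu)/2$. Every $D$ in \eqref{eq:dict} that meets $J$ therefore contains $J$, with $|J|/|D|\le\tau:=2^{-(k+\nu)/2}$. The moduli of the corresponding $a_{D,r}$ sum to at most $n$. In the expansion of $x_D^r$ in powers of $x_J$, the coefficients of order at least $4d_k$ sum to at most $2^r\tau^{4d_k}\le n^{-5}$. So on $J$ the function $F$ is within $n^{-4}$ of a polynomial in $x_J$ of degree less than $4d_k$ with coefficients in $[-n,n]$. This proves (b). Adding to $\cN_J$ the $(2n^3+1)^{4d_k}$ such polynomials with coefficients in $n^{-2}\mathbb Z$ proves (a).

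For (c), note that $j_n\ge\frac34\log_2n$, so $d_k=4$. For $D\supseteq J$, the oscillation of $x_D^r$ on $J$ is at most $r|J|/|D|$. If $B$ is far, the oscillation of $F$ is thus at most $2d_j^2\tau\le1$. If $B$ is near, then $d_j\le16$, and the terms with $D\supseteq J$ contribute at most $2d_j^2$. Terms with $D\subsetneq J$ occur only if $j+\nu>j_n$, and then $\lambda_j\le1/6$. Their sum is bounded in modulus by
\[
\nu d_j2^{-j\lambda_j}=\nu d_ju_j\Lambda^{\lambda_j}\le16\nu\Lambda^{-5/6}\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Put $\lambda_*=\min(\lambda,1)$ and $\lambda^*=\max(\lambda,1)$. Fix $\gamma\in[3/4,1)$ so close to $1$ that
\begin{equation}\label{eq:gamma}
\gamma(2\lambda+1)>\lambda^*,\qquad\frac{(2-\gamma)\lambda}{2\lambda+1}<\min(\lambda,1/2).
\end{equation}
All statements for large $n$ below are uniform in $y\in[\eps_n/\Lambda,1]$.

\emph{Step 1: choice of the level.} Let $\kappa\in(0,1]$ be a constant, to be fixed in Step~3. Choose $j$ so that $h=2^{-(j+\nu)}$ satisfies
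\[
h=\eta\,n^{-1/(2\lambda+1)},\qquad\kappa y^{2\gamma}/2<\eta\le\kappa y^{2\gamma}.
\]
Then $u_j=(nh)^{-1/2}=\eps_n\eta^{-1/2}$, and hence
\begin{equation}\label{eq:level}
\eps_ny^{-\gamma}\le u_j\le\sqrt{2/\kappa}\,\eps_ny^{-\gamma},\qquad h^{\lambda-\lambda_j}=\eta^{\lambda+1/2}.
\end{equation}
In particular $yu_j\le C\eps_n$ and $\eps_n\le u_j\le C\eps_n^{1-\gamma}\Lambda$. By \eqref{eq:u}, $\underline\lambda\le\lambda_j\le\lambda$ for some $\underline\lambda>0$ and all large $n$. It follows that $3\nu\le j\le j_n-\nu$ and that $j/(j+\nu)\to1$.

\emph{Step 2: regularity of $\psi=\log\sigma^2$.} Let $\delta=(y/2)^{1/\lambda_*}$ and $U=\{t\in I^+\colon|t-t_i|\le\delta\}$. On $U$ we have $Ly/2\le|\sigma|^p\le3Ly/2$. If $\lambda\ge1$, then $h/\delta\le2n^{-1/(2\lambda+1)}$. If $\lambda<1$, then
\[
h/\delta\le Cy(\eps_n/y)^{1/\lambda}\le C\eps_n\Lambda^{1/\lambda}.
\]
Since $|G|=\Lambda^4h$, we get $|G|/\delta\to0$ and $|G|\le\Lambda^4n^{-1/(2\lambda+1)}$. So $G$ and all $\Delta_l$ with $t_l\in G$ lie in $U$. This proves (a).

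The function $x\mapsto\sigma^p_{t_i+\delta x}/(Ly)$, defined for $t_i+\delta x\in U$, has modulus at least $1/2$ and $C^\lambda$-norm at most $3/2$. By the chain rule, the logarithm of its modulus has $C^\lambda$-norm bounded in terms of $\lambda$ alone. Put $\mu=\min(\lambda,d_{j+\nu})$. For a dyadic $D\subseteq G$, let $T_D$ be the Taylor polynomial of $\psi$ of degree $\lceil\mu\rceil-1<d_{j+\nu}$ at the left endpoint of $D$. Then
\begin{equation}\label{eq:taylor}
\|\psi-T_D\|_{\infty,D}\le C_\lambda(|D|/\delta)^\mu,
\end{equation}
where $C_\lambda$ denotes constants depending only on $\lambda$. In powers of $x_D$, the nonconstant coefficients of $T_D$ have modulus at most $C_\lambda|G|/\delta\le1/2$. The constant one has modulus at most $2\log(2\Lambda/\eps_n)+2\log L\le\Lambda$, because $2\lambda/(2\lambda+1)<1$.

\emph{Step 3: the Taylor error.} Let $D\subseteq G$ have level between $j$ and $j+\nu$. If $\mu=\lambda$, then \eqref{eq:level} and the first inequality in \eqref{eq:gamma} give, for large $n$,
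\[
\frac{(|D|/\delta)^\mu}{|D|^{\lambda_j}}\le\delta^{-\lambda}2^{-j(\lambda-\lambda_j)}=(2/y)^{\lambda^*}\eta^{(\lambda+1/2)j/(j+\nu)}\le2^{\lambda^*}\kappa^{1/4}.
\]
If $\mu=d_{j+\nu}<\lambda$, then $\lambda>1$ and $\delta=y/2\ge h^{2/3}/2$, since $h\le y^{3/2}$. Moreover $\mu\ge2\log_2n/(j+\nu)$. Hence
\[
(|D|/\delta)^\mu\le(2\Lambda h^{1/3})^\mu\le(2\Lambda)^\lambda n^{-2/3},
\]
whereas $|D|^{\lambda_j}\ge u_j\ge n^{-1/2}$. In both cases $(|D|/\delta)^\mu/|D|^{\lambda_j}$ is as small as we wish, if $\kappa$ is small and $n$ is large.

Let $D'$ be the dyadic parent of $D$. By \eqref{eq:taylor}, $\|T_D-T_{D'}\|_{\infty,D}\le C_\lambda(|D|/\delta)^\mu$. All norms on the polynomials of degree less than $\lambda$ on $[0,1]$ are equivalent. We can therefore fix $\kappa$, depending only on $\lambda$, such that
\begin{equation}\label{eq:small}
\|\psi-T_D\|_{\infty,D}\le\tfrac14|D|^{\lambda_j}
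\end{equation}
and every coefficient of $T_D-T_{D'}$ in powers of $x_D$ has modulus at most $\frac14|D|^{\lambda_j}$.

\emph{Step 4: rounding.} Let $J\subseteq G$ have level $j$. We choose the coefficients in \eqref{eq:dict} level by level, writing $F_D$ for the sum of the terms belonging to $D$ and to its ancestors in $J$. The $a_{J,r}$ are the coefficients of $T_J$, rounded to the nearest multiple of $u_j/(2d_j)$. For $D\ne J$, the $a_{D,r}$ are the rounded coefficients of $T_D-F_{D'}$ in powers of $x_D$. At every stage, the moduli of the coefficients of $T_D-F_D$ sum to at most $u_j/4$. Writing $T_D-F_{D'}=(T_D-T_{D'})+(T_{D'}-F_{D'})$, we obtain
\[
|a_{D,r}|\le\tfrac14|D|^{\lambda_j}+\tfrac14u_j+\tfrac14u_j\le|D|^{\lambda_j}.
\]
Together with Step~2 this shows that the resulting function $F$ lies in $\cD_J$. By \eqref{eq:small} at level $j+\nu$, we have $\|F-\psi\|_{\infty,J}\le u_j/2$.

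Let $K\subseteq G$ have level $k=k(j)$. Round the coefficients of $T_K$ to multiples of $u_k/(2d_k)$. This gives a plain $g\in\cD_K$, and $\|g-\psi\|_{\infty,K}\le u_k/2$ by \eqref{eq:small} and \eqref{eq:k}.

\emph{Step 5: the functions fit.} By \eqref{eq:level}, $yu_j\ge\eps_n^{2-\gamma}/\Lambda$. The second inequality in \eqref{eq:gamma} therefore gives
\[
yu_j\,n^{\min(\lambda,1/2)}/\log n\to\infty.
\]
Let $t_l\in G$. For large $n$, the oscillation of $\psi$ on $\Delta_l$ is at most $Cn^{-\lambda_*}/y\le u_j/2$. On $\Delta_l$ we also have $|\sigma|\ge y/2$, so that $u_j\sqrt n\,|\sigma|\ge\log n\ge|b|$, and $V$ is constant there. Since $u_j\le u_k$, it follows that $F$ fits on $J$ and $g$ fits on $K$. This proves (b) and (c).
\end{proof}

\end{document}
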